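# How Much Unknown Heterogeneity Can an Information Source Estimator Tolerate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how far the parameters of a spreading process may vary, in an unknown way, before its source can no longer be located from one snapshot. For the time-slotted heterogeneous SIR model on bounded-degree trees, we prove that a fixed amount of unknown heterogeneity is tolerated everywhere above the epidemic threshold. If a fraction $\delta$ of the infected nodes is reported, our estimator has error $O(1+\log(1/\delta))$ with exponential tails, uniformly in the elapsed time $t$. For the SI model on the $(g+1)$-regular tree, the infection probabilities need not be known even approximately. There the error is bounded when the ratio of the largest to the smallest probability is close to one, while every estimator has worst-case error of order $t$ when the ratio exceeds $g$. The tolerance comes from the time slots: in continuous time, arbitrarily small unknown heterogeneity forces an error of order $t$.

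## I. Introduction

In this paper, we study the limits of robust source detection. Zhu and Ying [1] showed that the Jordan center of a sparse sample of infected nodes stays within a constant distance of the source on a tree, even when the infection probabilities are heterogeneous and unknown. They assume $g_{\min}q_{\min}>1$, where $g_{\min}$ and $q_{\min}$ are lower bounds on the number of children and on the infection probability. Some paths then advance one hop in every slot, so their length reveals the elapsed time.

Many growing epidemics have no such paths. With $g=4$ children per node and infection and recovery probabilities $q=p=0.1$, a node infects about $2.1$ others on average, but $gq=0.4$.

In this regime robustness looks impossible. A region where the information spreads slightly faster resembles a region that was reached earlier, and the discrepancy grows linearly with time. We show that this reasoning is correct for the Jordan center, and correct for every estimator in continuous time. Surprisingly, it is wrong in the slotted model of [1]. Because elapsed times are integers, an estimator can remove the bias every few levels, before it accumulates.

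For the SI model on the $(g+1)$-regular tree, the results are as follows.

| Time | Allowed ratio of the unknown link parameters | Best worst-case error |
|---|---|---|
| Slotted | close enough to $1$ | $O(1)$ |
| Slotted | greater than $g$ | $\Theta(t)$ |
| Continuous | any fixed ratio greater than $1$ | $\Theta(t)$ |

### A. Related Works

The bounded-distance results of [1]–[4] all use supercriticality of the one-slot infections. Shah and Zaman [5] treat general spreading times, which are identically distributed across links. Khim and Loh [6] construct bounded confidence sets on regular trees, show that an asymmetry of the tree defeats the usual estimators, and ask about more general trees. Luo, Tay and Leng [7] show that, under bounded heterogeneity, the Jordan center starts a most likely sample path. This does not bound its distance to the source. Fanti et al. [8] hide a source by designing the spreading protocol, whereas our lower bounds only choose fixed link parameters in the ordinary SI model.

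Our estimator applies a nonlinear correction every few levels. This idea comes from recursive majority [9], whose robustness against adversaries was shown in [10]. The effect we obtain resembles the pinning of fronts in lattice equations [11]. We also use Biggins's additive martingale [12], and the idea from [1], [2] of locating the source by two surviving subtrees.

## II. A Heterogeneous SIR Model

Let $G$ be an infinite tree. We describe the model of [1] by independent geometric variables on $\{1,2,\dots\}$:

- $\Gamma_{vw}$, with parameter $q_{vw}$, is the number of slots until $v$ first contacts its neighbor $w$ successfully.
- $D_v$, with parameter $p_v$, is the number of slots until $v$ recovers. It is infinite if $p_v=0$.

The *delay* $X_{vw}$ equals $\Gamma_{vw}$ if $\Gamma_{vw}\le D_v$, and is infinite otherwise. The infection time $T_w$ is the sum of the delays on the path from the source $v^*$ to $w$. Node $w$ is in state $I$ at the integer times $t$ with $T_w\le t<T_w+D_w$.

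The SI model is the case $p\equiv0$. In the *continuous-time* SI model, the delays are independent exponential variables with link-dependent rates.

## III. Problem Formulation

Mark each node with probability $\delta\in(0,1]$, independently of everything else. A *$\delta$-observation* at time $t$ is any random set $Y$ that contains every marked node in state $I$ and contains only nodes with $T_w\le t$. This covers independent reporting with unknown node-dependent probabilities at least $\delta$. It also lets an adversary add truthful reports. An estimator $\hat v$ sees $G$ and $Y$, but not $t$ or $\delta$.

A *nominal model* is a choice of parameters $\bar q_{vw},\bar p_v$ given to the estimator. Fix $\Delta$, $q_0>0$ and $R>1$. The nominal model is *admissible* if all degrees are at most $\Delta$, all $\bar q_{vw}\ge q_0$, and for all adjacent $u,v$,

$$\sum_{w\sim v,\ w\ne u}\frac{\bar q_{vw}}{1-(1-\bar q_{vw})(1-\bar p_v)}\ge R. \tag{1}$$

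The sum is the mean number of nodes that $v$ infects after being infected by $u$. On a homogeneous regular tree, (1) holds for some $R>1$ exactly when the epidemic is supercritical.

The actual model is *$\varepsilon$-close* to the nominal one if $|q_{vw}-\bar q_{vw}|\le\varepsilon$ and $|p_v-\bar p_v|\le\varepsilon$ everywhere. The deviations may be chosen with knowledge of $v^*$, $t$ and the estimator.

## IV. Main Results

### A. Main result 1: A fixed amount of unknown heterogeneity is tolerated

**Theorem 1.** *There are $\varepsilon>0$ and $C<\infty$, depending only on $(\Delta,q_0,R)$, with the following property. Every admissible nominal model has an estimator $\hat v$ such that, for every $\varepsilon$-close actual model, every source, every time $t$, every $\delta$-observation and every $k\ge0$,*

$$\Pr\big(d(\hat v,v^*)>C\ln(1/\delta)+k\ \big|\ Y\ne\emptyset\big)\le Ce^{-k/C}.$$

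The proof has three steps.

1) Each subtree receives a score that should be of order $\lambda^s$ when its root was infected $s$ slots ago. A weighted sum of the scores $K$ levels below does this under the nominal model, but parameter errors compound along the recursion.

2) We add a correction that is periodic in the logarithm of the score. It raises the mean score near integer powers of $\lambda$ and lowers it near half-integer powers. The main point is that the randomness of the delays does not average this correction away.

3) The two effects form barriers that a small bias cannot cross, however many levels there are. The subtrees with the largest scores then identify the source.

For the SI model on a regular tree, the nominal model can be dispensed with. Write $q_{\min}$ and $q_{\max}$ for the infimum and supremum of the actual infection probabilities.

**Theorem 2.** *Fix $g\ge2$ and $q_0>0$, and consider the SI model on the $(g+1)$-regular tree. There are $\varepsilon'>0$ and an estimator, both depending only on $(g,q_0)$, with the following property. For all $\delta,\eta>0$ there is $k$ such that*

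$$\Pr\big(Y\ne\emptyset,\ d(\hat v,v^*)>k\big)\le\eta$$

*for every source, time and $\delta$-observation, whenever $q_{\min}\ge q_0$ and $q_{\max}\le(1+\varepsilon')q_{\min}$.*

### B. Main result 2: Large heterogeneity, or continuous time, hides the source

Both theorems concern the $(g+1)$-regular tree with $g\ge2$. The estimator may be randomized, and it is given $t$ and the complete infected set.

**Theorem 3.** *Consider the slotted SI model, and let $0<ga<b\le1$. For every $\eta\in(0,1)$ there is $c>0$ such that, for all large $t$ and every estimator, some source and some choice of $q_e\in\{a,b\}$ give*

$$\Pr\big(d(\hat v,v^*)\ge ct\big)\ge1-\eta.$$

**Theorem 4.** *Consider the continuous-time SI model. For every $\eta\in(0,1)$ there is $c>0$ with the following property. For every $\varepsilon\in(0,1]$, all large $t$ and every estimator, some source and some choice of rates in $[1,1+\varepsilon]$ give*

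$$\Pr\big(d(\hat v,v^*)\ge c\varepsilon t\big)\ge1-\eta.$$

In both proofs, randomly chosen link parameters make a subtree look older than it is. In continuous time, rescaling the rates does this. In slotted time, we move the waiting time shared by the children of a node onto the link that enters the node.

### C. Rounded Counting Algorithm

A *branch* is a component obtained by deleting one link. Its *root* is its endpoint of that link. For a branch $B$ with root $v$, let $L_n(B)$ be its nodes at depth $n$, and let $B_w$ be the sub-branch rooted at $w$. Let $\tau_w$ be the sum of the delays from $v$ to $w$. Bars denote nominal quantities.

The algorithm uses constants $\lambda>1$, $\rho>0$ and $K\ge1$, fixed in Section V-A. Put $\nu=2\pi/\ln\lambda$ and $\kappa=\rho/(2+2\nu)$. Define

$$\mu_B=\sum_{w\in L_1(B)}E\lambda^{-\bar X_{vw}},\qquad \omega_w=\prod_{u}\mu_{B_u}^{-1},$$

where $u$ ranges over the proper ancestors of $w$ in $B$.

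By (1), $v$ has at least two children. Fix two of them, $w_1$ and $w_2$. For a nonnegative vector $x=(x_w)_{w\in L_K(B)}$, write

$$\Sigma(x)=\sum_w\omega_wx_w=y_1+y_2+y_3,$$

where $y_1$ and $y_2$ collect the terms from $B_{w_1}$ and $B_{w_2}$. With $i=\sqrt{-1}$, set

$$H(x)=\min\{\sqrt{y_1y_2},\ y_1/\rho,\ y_2/\rho\}\;y_1^{i\alpha}\,y_2^{i(\nu-\alpha)},\qquad F_B(x)=\Sigma(x)+\kappa\operatorname{Re}\big(\zeta H(x)\big),$$

where $H=0$ if $y_1y_2=0$. To specify $\alpha$ and $\zeta$, let $\bar x_w=\lambda^{-\bar\tau_w}$. Choose $\alpha\in[0,\nu]$ to maximize $\rho_B=|EH(\bar x)|$, and choose $|\zeta|=1$ with $\zeta EH(\bar x)=\rho_B$.

The *score* of $B$ is $W_B=0$ if $B\cap Y=\emptyset$. Otherwise it is

$$W_B=1+F_B\big((W_{B_w})_{w\in L_K(B)}\big).$$

The recursion terminates because $Y$ is finite.

If $Y$ has one node, the algorithm returns it. Otherwise it finds two disjoint branches maximizing $\min(W_B,W_{B'})$ and returns the root of either. Both branches meet $Y$, so the output lies on a path between observed nodes. In particular, the output has been infected and $d(\hat v,v^*)\le t$.

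### D. Discussion: Tolerance

Fix $q<1/g$. Let $\Lambda^*$ be the supremum of the ratios $\Lambda$ for which bounded error is achievable over all SI models with $q_e\in[q,\Lambda q]$. Theorems 2 and 3 give

$$1<\Lambda^*\le g.$$

By Theorem 4, the corresponding ratio in continuous time is exactly $1$. Section V-E shows that the Jordan center tolerates no ratio above $1$ when $gq<1$, and that the order $\varepsilon t$ in Theorem 4 is sharp.

We do not determine $\Lambda^*$. The tolerance in Theorem 1 comes from a compactness argument and may be very small. When $g_{\min}q_{\min}>1$, the result of [1] has the advantage of needing no nominal model and allowing a wider class of sampling rules.

## V. Proofs

### A. Proof of Theorem 1

Unless stated otherwise, constants depend only on $(\Delta,q_0,R)$. Put $\gamma=R^{1/3}$, and choose an integer $\ell\ge1$ with $R-\Delta(1-q_0)^\ell\ge\gamma^2$. Put $\lambda=\gamma^{1/\ell}$, and choose $r\ge2$ with $\lambda^r\ge2\Delta$. At the root of every branch, (1) gives $\sum_w\Pr(\bar X_{vw}\le\ell)\ge\gamma^2$. Hence $\gamma\le\mu_B\le\Delta$.

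Couple the actual and nominal models by using the same uniform variable for each contact or recovery attempt. The two delays on a link agree unless some attempt has different outcomes within the first $\bar\Gamma_{vw}$ slots. Thus

$$\Pr(X_{vw}\ne\bar X_{vw})\le2\varepsilon E\bar\Gamma_{vw}\le2\varepsilon/q_0. \tag{2}$$

We require $\varepsilon\le q_0/2$ and $2\Delta\varepsilon/q_0\le\gamma^2-\gamma$. Then, at the root of every branch,

$$\sum_w\Pr(X_{vw}\le\ell)\ge\gamma. \tag{3}$$

The Marcinkiewicz–Zygmund and Minkowski inequalities give $A=A(r)$ such that $\|\sum Z_w\|_r\le A(\sum\|Z_w\|_r^2)^{1/2}$ for independent centered variables. We use this conditionally. Suppose the weights $a_w\in[0,\gamma^{-n}]$ are $\mathcal F$-measurable. Suppose also that, given $\mathcal F$, the $Z_w$ are independent and centered with $r$-norm at most $z$. Since $\sum a_w^2\le\gamma^{-n}\sum a_w$,

$$\Big\|\sum a_wZ_w\Big\|_r\le Az\gamma^{-n/2}\Big\|\sum a_w\Big\|_r^{1/2}. \tag{4}$$

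**Lemma 5 (Moment Bound).** *Give each node $u$ of a branch a random vector $(\phi_{uu'})$ indexed by its children, with entries in $[0,1]$. Assume the vectors are independent and $e_u=\sum_{u'}E\phi_{uu'}\ge\gamma$. Let $a_w$ be the product of $\phi_{uu'}/e_u$ along the path from the root to $w$, and let $S_n=\sum_{w\in L_n}a_w$. Then $ES_n=1$ and $\|S_n\|_r\le C_0$ for a constant $C_0$.*

*Proof.* We have $S_0=1$ and $S_{n+1}-S_n=\sum_{w\in L_n}a_wZ_w$, where $Z_w=\sum_{w'}\phi_{ww'}/e_w-1$ is centered and $|Z_w|\le\Delta$. So $ES_n=1$, and hence $\|S_n\|_r\ge1$. By (4),

$$\|S_{n+1}\|_r\le(1+A\Delta\gamma^{-n/2})\|S_n\|_r.$$

The product of these factors converges. ∎

The next lemma shows that the correction survives averaging, uniformly in $K$.

**Lemma 6 (Nonvanishing Correction).** *The constant $\rho\in(0,1)$ can be chosen so that $\rho_B\ge\rho$ for every branch $B$ and every $K\ge1$.*

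*Proof.* At $x=\bar x$ we have $y_j=\mu_B^{-1}\lambda^{-\bar X_j}S^{(j)}$ for $j=1,2$. Here $\bar X_j=\bar X_{vw_j}$, and $S^{(j)}$ is the sum $S_{K-1}$ of Lemma 5 for $B_{w_j}$ with $\phi=\lambda^{-\bar X}$. The three objects $S^{(1)}$, $S^{(2)}$ and $(\bar X_1,\bar X_2)$ are independent.

On the strip $|\operatorname{Im}z|<1/2$, define

$$f_0(z)=E\big[\lambda^{-\bar X_1(1/2+iz)-\bar X_2(1/2-iz)};\ \bar X_1,\bar X_2<\infty\big],\qquad f_j(z)=E\big[(S^{(j)})^{1/2+iz}\big].$$

These functions are analytic and bounded by $1$. We have $f_0(0)\ge q_0^2/\lambda$. Hölder's inequality gives $1=ES\le(ES^{1/2})^{2/3}(ES^2)^{1/3}$ for $S=S^{(j)}$, so $f_j(0)\ge1/C_0$. Since $\lambda^{i\nu}=1$ and finite delays are integers,

$$\Big|E\,y_1^{1/2+i\alpha}y_2^{1/2+i(\nu-\alpha)}\Big|=\mu_B^{-1}\big|f_0(\alpha)f_1(\alpha)f_2(\nu-\alpha)\big|. \tag{5}$$

Consider all analytic functions on the strip with $|f|\le1$ and $|f(0)|\ge\min(q_0^2/\lambda,1/C_0)$. By Montel's theorem, they form a compact set under locally uniform convergence. For any three of them, $f_0(z)f_1(z)f_2(\nu-z)$ is a product of nonzero analytic functions, so its maximum modulus on $[0,\nu]$ is positive. This maximum is continuous in the triple. It therefore has a positive minimum, which we call $2\Delta\rho$. Thus (5) is at least $2\rho$ for some $\alpha\in[0,\nu]$.

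It remains to account for the minimum in $H$. If $y_1/\rho<\sqrt{y_1y_2}$, then $\sqrt{y_1y_2}<\rho y_2$, and symmetrically. So the minimum differs from $\sqrt{y_1y_2}$ by at most $\rho(y_1+y_2)$, which has mean at most $\rho$. ∎

We record the properties of $F=F_B$. The minimum in $H$ is concave and nondecreasing in $y_1$, vanishes at $y_1=0$, and is at most $y_1/\rho$. Hence $H$ is $(1+\nu)/\rho$-Lipschitz in $y_1$, and likewise in $y_2$.

As a function of $(y_1,y_2,y_3)$, $F$ therefore has slopes in $[1/2,3/2]$ in each variable. So $F$ is nondecreasing, $\Sigma/2\le F\le3\Sigma/2$, and all scores are nondecreasing in $Y$.

Finally, $H(mx)=m^{1+i\nu}H(x)$ for $m>0$. This gives

$$F(\lambda^sx)=\lambda^sF(x)\quad\text{for all integers }s, \tag{6}$$

$$EF(m\bar x)=m\big(1+\kappa\rho_B\cos(2\pi\log_\lambda m)\big). \tag{7}$$

Now infect the root of $B$ at time $0$. Let $W_B^+(s)$ be its score when all nodes with $\tau_w\le s$ are observed. Let $W_B^-(s)$ be its score when only the marked nodes in state $I$ at time $s$ are observed. Put $s_1=\ell\lceil\log_\gamma(1/\delta)\rceil$.

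**Lemma 7 (First Observation).** *There is a constant $c_0>0$ such that $\Pr(W_B^-(s)\ge1)\ge c_0$ for all $B$ and all $s\ge s_1$.*

*Proof.* By (3), Lemma 5 applies with $\phi=\mathbf 1\{X\le\ell\}$. The second moment bound gives $\Pr(S_n>0)\ge C_0^{-2}$ for all $n$. So with probability at least $C_0^{-2}$ there is an infinite path of finite delays from the root.

At any time $s\ge0$, the last node reached on this path is in state $I$, because it has yet to infect its successor. Hence every branch contains a marked node in state $I$ at time $s$ with probability at least $\delta/C_0^2$.

Take $n=s_1/\ell$. By the Paley–Zygmund inequality, $S_n\ge1/2$ with probability at least $1/(4C_0^2)$. In that case at least $\gamma^n/2\ge1/(2\delta)$ nodes of $L_n$ are infected by time $s_1$. Given their infection times, their sub-branches evolve independently. We may therefore take $c_0=(1-e^{-1/(2C_0^2)})/(4C_0^2)$. ∎

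Put $\beta=\kappa\rho$ and $V=\max(2C_0+2,1/c_0)$. Call a random variable $\xi$ *regular* if $\xi\ge0$, $E\xi=1$ and $\|\xi\|_r\le V$.

**Lemma 8 (Two Barriers).** *There are constants $K,J\in\mathbb N$ and $\varepsilon>0$ with the following property. Let $x$ be either $(\lambda^{-\tau_w})$ or $(\lambda^{-\tau_w}\mathbf 1\{\tau_w\le J\})$, indexed by $L_K(B)$. Given $(\tau_w)$, let the $\xi_w$ be independent and regular. For $m>0$, put $U=F\big((mx_w\xi_w)_w\big)/m$. Then $\|U\|_r\le V-1$, and*

$$EU\ge1+\beta/2\ \text{ if }m\in\lambda^{\mathbb Z},\qquad EU\le1-\beta/2\ \text{ if }m\in\lambda^{\mathbb Z+1/2}.$$

*Proof.* First choose $K$ with $6A(V+1)\gamma^{-K/2}(C_0+1)^{1/2}\le\beta/4$. By (2),

$$\big\|\Sigma(|x-\bar x|)\big\|_r\le\Delta^K\big((2K\varepsilon/q_0)^{1/r}+\lambda^{-J}\big).$$

Next choose $J$ and $\varepsilon$ to make the right side at most $\beta/8$. Then $\|\Sigma(x)\|_r\le C_0+1$.

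Let $U'=F(mx)/m$ and $\bar U=F(m\bar x)/m$. The slope bound gives $\|U'-\bar U\|_r\le\beta/4$. It also gives

$$|U-U'|\le2\sum_{j=1}^3\Big|\sum_{w\text{ in part }j}\omega_wx_w(\xi_w-1)\Big|.$$

Since $\omega_wx_w\le\gamma^{-K}$, inequality (4) and the choice of $K$ yield $\|U-U'\|_r\le\beta/4$.

Thus $\|U-\bar U\|_r\le\beta/2$. The claims follow from $\|\bar U\|_r\le3C_0/2$, equation (7) and Lemma 6. ∎

Fix a constant $m_+\in\lambda^{\mathbb Z+1/2}$ with $m_+\ge2/\beta$. Let $m_-$ be the largest element of $\lambda^{\mathbb Z}$ with $m_-\lambda^{s_1+J}\le c_0$. Since $\lambda^{s_1}\le\gamma/\delta$, we have $m_-\ge c\delta$ for a constant $c>0$.

**Lemma 9 (Scores Measure Time).** *For every branch $B$ and integer $s$, there are regular variables $\xi^\pm_{B,s}$, determined by the randomness in $B$, such that*

$$W_B^+(s)\le m_+\lambda^s\xi^+_{B,s}\ \text{ for all }s,\qquad W_B^-(s)\ge m_-\lambda^s\xi^-_{B,s}\ \text{ for }s\ge s_1.$$

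*Proof.* We use induction on $s$, simultaneously for all branches. The sub-branches rooted in $L_K(B)$ use disjoint sets of variables, independent of $(\tau_w)_{w\in L_K(B)}$. So the variables $\xi_w=\xi^\pm_{B_w,s-\tau_w}$ supplied by the induction are conditionally independent and regular. For each $w$ to which the induction is not applied, take $\xi_w=1$.

**Upper bound.** For $s<0$ the score is zero, and we take $\xi^+_{B,s}=1$. For $s\ge0$, use the untruncated vector $x$. Monotonicity and (6) give

$$W_B^+(s)\le1+F\big((m_+\lambda^sx_w\xi_w)_w\big)=1+m_+\lambda^sU\le m_+\lambda^s(U+\beta/2).$$

By Lemma 8, $\xi^+_{B,s}=U+1-EU$ is regular and is at least $U+\beta/2$.

**Lower bound.** For $s_1\le s\le s_1+J$, let $\mathcal E=\{W_B^-(s)\ge1\}$ and take $\xi^-_{B,s}=\mathbf 1_{\mathcal E}/\Pr(\mathcal E)$. Lemma 7 and the choices of $V$ and $m_-$ give the claim.

For $s>s_1+J$, use the truncated vector $x$. Each $w$ with $\tau_w\le J$ satisfies $s_1\le s-\tau_w<s$. Hence

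$$W_B^-(s)\ge F\big((m_-\lambda^sx_w\xi_w)_w\big)=m_-\lambda^sU.$$

By Lemma 8, $\xi^-_{B,s}=U/EU$ is regular and is at most $U$. ∎

We now prove the theorem. Root $G$ at $v^*$, and let $B_w$ denote the subtree rooted at $w\ne v^*$. When $T_w<\infty$, monotonicity gives

$$W^-_{B_w}(t-T_w)\le W_{B_w}\le W^+_{B_w}(t-T_w). \tag{8}$$

Otherwise $W_{B_w}=0$. Fix an integer $n\ge1$.

**Step 1: Two branches have large scores.** Explore the epidemic for $n$ steps, starting with $v^*$ active. In each step, remove an active node $v$, reveal $D_v$ and the $\Gamma_{vw}$ for its children, and activate the children with finite delay. If the active set becomes empty, then at most $n$ nodes are ever infected, and the error is at most $n$.

Each step adds at most $\Delta$ nodes, and adds at least $\gamma$ in conditional mean by (3). Azuma's inequality shows that, outside an event of probability $e^{-cn}$, a surviving exploration ends with at least $(\gamma-1)n/2$ active nodes.

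At most $\Delta n$ contact times are revealed, each with parameter at least $q_0/2$. So outside an event of probability $e^{-n}$, all active nodes have $T_w\le C_1n$, for a constant $C_1$.

If $t<C_1n+s_1$, the error is at most $C_1n+s_1$. Otherwise put $h=m_-\lambda^{t-C_1n}/2$. The active branches are disjoint and unexplored. A regular variable is at least $1/2$ with probability at least $1/(4V^2)$, by the Paley–Zygmund inequality. By (8) and Lemma 9, two active branches therefore have scores at least $h$, outside an event of probability $Ce^{-cn}$.

**Step 2: Distant branches have small scores.** A node $w$ at depth $j$ has $T_w\ge j$. By (8) and Lemma 9, $\|W_{B_w}\|_r\le m_+V\lambda^{t-j}$. Markov's inequality and $\lambda^r\ge2\Delta$ give

$$\Pr\big(W_{B_w}\ge h\text{ for some }w\text{ at depth}\ge j_0\big)\le\sum_{j\ge j_0}\Delta^j\Big(\frac{m_+V\lambda^{t-j}}{h}\Big)^r\le2^{1-j_0}\Big(\frac{2m_+V\lambda^{C_1n}}{m_-}\Big)^r.$$

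This is at most $2^{-n}$ for some $j_0\le C(n+\ln(1/\delta))$.

**Step 3: The output is near the source.** Outside the exceptional events, both selected branches have scores at least $h$. A selected branch that omits $v^*$ is some $B_w$, so its root has depth less than $j_0$.

The two branches are disjoint, so at least one is such a $B_w$. If the other contains $v^*$, its root lies on the path from $v^*$ to $w$. Hence both roots have depth less than $j_0$. Altogether,

$$\Pr\big(Y\ne\emptyset,\ d(\hat v,v^*)>C(n+\ln(1/\delta))\big)\le Ce^{-cn}.$$

For $t\ge s_1$, Lemma 7 applied to a branch rooted at $v^*$ gives $\Pr(Y\ne\emptyset)\ge c_0$. For $t<s_1$, the error is less than $s_1$. The conditional bound follows after enlarging $C$. ∎

### B. Proof of Theorem 2

We use two facts about the homogeneous SI model with parameter $q$.

First, the links leaving the infected set form a Galton–Watson process, in which each link is replaced by $g$ links with probability $q$ and otherwise stays. So the infected set has size $e^{\theta_qt+o(t)}$ almost surely, where $\theta_q=\ln(1+(g-1)q)$.

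Second, by the Hammersley–Kingman–Biggins theorem [13], the first infection at depth $n$ of a branch occurs at time $n\mathcal T(q)+o(n)$ almost surely, where

$$\mathcal T(q)=\sup_{\theta>0}\frac{-\ln(gEe^{-\theta X})}{\theta}=\sup_{\theta>0}\frac1\theta\ln\frac{e^\theta-1+q}{gq}. \tag{9}$$

If $gq\ge1$, then $\mathcal T(q)=1$. If $gq<1$, the supremum exceeds $1$ and is attained at some $\theta>\theta_q$.

The function $\varphi(q)=\theta_q\mathcal T(q)$ is strictly increasing. Indeed, substituting $\theta=x\theta_q$ gives

$$\varphi(q)=\sup_{x>1}\frac1x\ln\Big(\frac1g+\frac{g-1}{g}\cdot\frac{e^{x\theta_q}-1}{e^{\theta_q}-1}\Big).$$

For $x>1$, the last fraction increases strictly with $\theta_q$, because $u/(1-e^{-u})$ is strictly increasing. The supremum is attained when $gq<1$, and $\varphi(q)=\theta_q$ when $gq\ge1$. This proves the claim.

Consequently $\varphi^{-1}(y)=\sup\{q\in[q_0,1]:\varphi(q)\le y\}$, with $\sup\emptyset=q_0$, is uniformly continuous.

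Take $\varepsilon$ from Theorem 1 with $\Delta=g+1$ and $R=g$, and fix a finite $\varepsilon/3$-net of $[q_0,1]$. If $|Y|=1$, the estimator returns the observed node. Otherwise it computes

$$\hat\varphi=2\ln|Y|/\operatorname{diam}Y,$$

and runs the algorithm with $\bar p\equiv0$ and $\bar q$ equal to the net point nearest $\varphi^{-1}(\hat\varphi)$.

Round $q_{\min}$ down to $a$ and $q_{\max}$ up to $b$, in a finite grid of $[q_0,1]$ with mesh at most $\varepsilon'$. Then $b-a\le3\varepsilon'$. The infected set can be coupled to lie between those of the homogeneous models $a$ and $b$.

With probability tending to one, a fraction at least $\delta/2$ of the smaller set is marked. Also, in each of two branches at the source, a longest infected path of the smaller set has a mark among its last $\sqrt t$ nodes. Hence, with probability tending to one,

$$\frac{\theta_a}{\theta_b}\varphi(a)-o(1)\le\theta_a\mathcal T(b)-o(1)\le\hat\varphi\le\theta_b\mathcal T(a)+o(1)=\frac{\theta_b}{\theta_a}\varphi(a)+o(1).$$

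The convergence is uniform over the actual models, because the grid is finite.

Choose $\varepsilon'$ small enough in terms of $g$ and $q_0$. Then for $t\ge t_0(\delta,\eta)$, the selected net point is within $\varepsilon$ of every $q_e$ with probability at least $1-\eta/2$. Theorem 1 and a union bound over the net points with this property give the claim for $t\ge t_0$. For $t<t_0$, the error is at most $t_0$. ∎

### C. Proof of Theorem 3

Both lower bounds use the following standard testing argument. Take a path $x_0,\dots,x_L$ and $n=\lceil2/\eta\rceil$ nodes $z_1,\dots,z_n$ on it, at mutual distance at least $\lfloor L/n\rfloor$. Suppose that for each source $z_k$ the parameters can be drawn at random so that the snapshot law is within total variation $\eta/2$ of one common law $Q$.

The open balls of radius $\lfloor L/n\rfloor/2$ around the $z_k$ are disjoint. Under $Q$, one of them contains $\hat v$ with probability at most $1/n$. Under the corresponding source, that probability is at most $\eta$. By averaging, the same holds for some fixed choice of parameters. It therefore suffices to construct $Q$ with $L$ of the required order.

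Deleting the links of the path leaves a tree $G_i$ rooted at each $x_i$.

**Lemma 10 (Advancing the Clock).** *Let $0<ga<b\le1$. There are $\theta,\theta',C>0$ with the following property. For every integer $m\ge0$, there is a random choice of $q_e\in\{a,b\}$ on $G_i$ whose infected set $I'(s)$, started from the root, can be coupled with the infected set $I(s)$ of the homogeneous model $a$ so that*

$$\Pr\big(I'(s)\ne I(s+m)\big)\le Ce^{\theta m-\theta's}\quad\text{for all }s\ge0.$$

*Proof.* Start from the homogeneous model. At a non-root node $v$, toss a contact coin for each child in every slot. Call a slot *live* if some coin succeeds. Using extra coins, declare some other slots live, so that slots are live independently with probability $b$. This is possible because $1-(1-a)^g\le ga<b$.

Let $E_v$ be the first live slot, and write $X_{vw}=E_v+N_w$. Then:

- $E_v$ is geometric with parameter $b$, and is independent of the vector $(N_w)$ of its children.
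- $\Pr(N_w=0)=a/b$.
- Given which $N_w$ are positive, these are independent geometric variables with parameter $a$.

At the root put $E_v=0$ and $N_w=X_{vw}$. Let $\sigma_w$ be the sum of the $N$'s along the path to $w$, and let $\mathcal B=\{w:\sigma_w\le m\}$. Let $M_w$ be the sum of the $E$'s along that path, including $E_w$.

Since $ga/b<1$, we can choose $\theta$ large and then $\theta'$ small so that $g(a/b+e^{-\theta})\,E[e^{\theta'E_v}]<1$ for non-root $v$. Summing over levels gives

$$\sum_wE\big[e^{-\theta\sigma_w+\theta'M_w}\big]\le C.$$

Thus $\mathcal B$ is almost surely finite, and

$$\Pr\Big(\max_{w\in\mathcal B}M_w>s\Big)\le Ce^{\theta m-\theta's}. \tag{10}$$

For a link from $v$ to its child $w$, define

$$X'_{vw}=\begin{cases}E_w,&w\in\mathcal B,\\ \sigma_w-m,&v\in\mathcal B,\ w\notin\mathcal B,\\ X_{vw},&v\notin\mathcal B.\end{cases}$$

Condition on $\mathcal B$ and on the values of $\sigma$ in $\mathcal B$. This fixes $N_w$ in the first case and imposes $N_w>m-\sigma_v$ in the second. It constrains no other variable.

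By the listed properties and memorylessness, the $X'_{vw}$ are conditionally independent and geometric. Their parameter is $b$ in the first case and $a$ in the other two. So they are the delays of an SI model with randomly chosen parameters.

Let $T$ and $T'$ be the old and new infection times. For $w\notin\mathcal B$, summing along the path gives $T'_w=T_w-m$. For $w\in\mathcal B$, it gives $T'_w=M_w\ge T_w-m$. Hence $I'(s)=I(s+m)$ outside the event in (10). ∎

Give the links of the path parameter $a$, and take $n$ independent copies of their delays. Let $T_i^k$ be the travel time from $z_k$ to $x_i$ in copy $k$. Put $\Theta=\lceil2nL/a\rceil$, and let $\mathcal E$ be the event that all $nL$ delays sum to at most $\Theta$. Then $\Pr(\mathcal E)\to1$ as $L\to\infty$.

Define $Q$ as follows. On $\mathcal E$, each $G_i$ independently carries the homogeneous process run for

$$t+\Theta-\sum_kT_i^k$$

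slots. Off $\mathcal E$, use any fixed snapshot.

For source $z_k$, let copy $k$ be the actual delays on the path. Draw the parameters of each $G_i$ from Lemma 10, with

$$m_i=\Big(\Theta-\sum_{j\ne k}T_i^j\Big)^+.$$

These parameters are independent of copy $k$, so this is a valid random choice of an SI model.

Assume $\Theta\le t$. On $\mathcal E$, the process in $G_i$ has run for $s_i=t-T_i^k\ge t-\Theta$ slots, and $s_i+m_i$ is the duration used by $Q$. The distance to $Q$ is therefore at most

$$\Pr(\mathcal E^c)+(L+1)Ce^{\theta\Theta-\theta'(t-\Theta)}.$$

This tends to zero when $L=\lfloor c't\rfloor$ with $c'>0$ small enough. ∎

### D. Proof of Theorem 4

Use the same testing argument with $L=\lfloor\eta\varepsilon t/56\rfloor$. Let $\psi_0,\dots,\psi_L$ be independent with density

$$f(x)=\frac8\varepsilon\sin^2\frac{4\pi x}{\varepsilon},\qquad0\le x\le\varepsilon/4.$$

Under $Q$, each $G_i$ independently carries the rate-one process run for time $te^{\psi_i}$.

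For source $z_k$, put $d_i=d(z_k,x_i)$. Give the path rate $1$, and give every link of $G_i$ the rate

$$e^{\psi_i}\frac{t}{t-d_i}\in[1,e^{\varepsilon/2}]\subseteq[1,1+\varepsilon].$$

Let $T_i$ be the infection time of $x_i$. It has mean and variance $d_i$, and is independent of the $\psi$'s. The delays on the path sum to at most $t/2$, except with probability at most $2L/t$.

Condition on such delays. By rescaling time, $G_i$ carries the rate-one process run for time $te^{\psi_i+u_i}$, where

$$u_i=\ln\frac{t-T_i}{t-d_i},\qquad|u_i|\le\frac{2|T_i-d_i|}{t}.$$

Since $\|(\sqrt f)'\|_2=4\pi/\varepsilon$, we have $\|\sqrt{f(\cdot-u)}-\sqrt f\|_2\le4\pi|u|/\varepsilon$. This Hellinger distance bounds total variation, and its square is subadditive over products. Hence the laws of $(\psi_i+u_i)$ and $(\psi_i)$ are within total variation $(4\pi/\varepsilon)(\sum u_i^2)^{1/2}$.

Average over the delays on the path, using $\sum_id_i\le L^2$. The snapshot law is then within

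$$\frac{2L}{t}+\frac{8\pi L}{\varepsilon t}\le\frac{28L}{\varepsilon t}\le\frac\eta2$$

of $Q$. ∎

### E. The Two Claims About the Jordan Center

Both claims concern complete snapshots.

In the slotted model, let $a<b<1/g$. The supremum in (9) is attained, so $\mathcal T(b)<\mathcal T(a)$. Choose $w$ at distance $L=\lfloor c't\rfloor$ from the source. Give the links below $w$ parameter $b$, and all other links parameter $a$.

With probability tending to one, the infection reaches distance $(t-L/a)/\mathcal T(b)+o(t)$ from $w$ through each child of $w$. All other infected nodes are within $L+t/\mathcal T(a)+o(t)$ of $w$, which is smaller when $c'$ is small. So the Jordan center is within $o(t)$ of $w$. Its error is linear in $t$, however close $b$ is to $a$.

In continuous time with rates in $[1,1+\varepsilon]$, let $s\in(0,\infty)$ be the speed of the rate-one front, which exists by [13]. By comparison with the two homogeneous models, every branch at the source has infected depth between $st-o(t)$ and $(1+\varepsilon)st+o(t)$. The Jordan center is therefore within $s\varepsilon t+o(t)$ of the source, matching the order in Theorem 4.

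## VI. Conclusion

In this paper, we showed that robust source detection does not require paths that advance in every slot. In slotted time, a fixed precision in the parameters gives bounded error down to the epidemic threshold, even with sparse observations. On the regular tree this tolerance ends at a ratio of at most $g$, and in continuous time there is no tolerance at all. The exact critical ratio remains open.

## References

[1] K. Zhu and L. Ying, "A robust information source estimator with sparse observations," arXiv:1309.4846.

[2] K. Zhu and L. Ying, "Information source detection in the SIR model: A sample path based approach," arXiv:1206.5421.

[3] S. Pattathil, N. Karamchandani and D. Shah, "Persistence of the Jordan center in random growing trees," arXiv:1712.08712.

[4] P. Berenbrink, M. Hahn-Klimroth, D. Kaaser, L. Krieg and M. Rau, "Inference of a rumor's source in the independent cascade model," UAI, 2023.

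[5] D. Shah and T. Zaman, "Finding rumor sources on random trees," arXiv:1110.6230.

[6] J. Khim and P.-L. Loh, "Confidence sets for the source of a diffusion in regular trees," arXiv:1510.05461.

[7] W. Luo, W. P. Tay and M. Leng, "On the universality of Jordan centers for estimating infection sources in tree networks," arXiv:1411.2370.

[8] G. Fanti, P. Kairouz, S. Oh and P. Viswanath, "Spy vs. spy: Rumor source obfuscation," ACM SIGMETRICS, 2015.

[9] E. Mossel, "Recursive reconstruction on periodic trees," *Random Structures & Algorithms*, vol. 13, 1998.

[10] A. Moitra, W. Perry and A. S. Wein, "How robust are reconstruction thresholds for community detection?" arXiv:1511.01473.

[11] J. P. Keener, "Propagation and its failure in coupled systems of discrete excitable cells," *SIAM J. Appl. Math.*, vol. 47, 1987.

[12] J. D. Biggins, "Martingale convergence in the branching random walk," *J. Appl. Probab.*, vol. 14, 1977.

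[13] J. D. Biggins, "The first- and last-birth problems for a multitype age-dependent branching process," *Adv. Appl. Probab.*, vol. 8, 1976.
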